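# A short comparison of the directed cut and tree relaxations of the Steiner problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polzin and Vahdati Daneshmand proved that the directed cut and multicommodity flow relaxations of the Steiner problem in networks are at least as strong as the rooted tree and degree-constrained spanning tree relaxations, and that the ratio of the optimal values is unbounded. We give a shorter, self-contained proof. It rests on one observation: the capacity on the arcs into a vertex can be lowered to the amount used by a maximum flow to that vertex. We verify this by an inclusion between two sets of unsaturated arcs. The proof needs no tight cuts, submodular inequality or minimal counterexample, and it treats terminals, nonterminals and the root alike.

*Keywords:* Steiner problem; Relaxation; Lower bound; Maximum flow

## 1. Introduction

The Steiner problem in networks asks for a cheapest tree containing a prescribed set of vertices of a weighted graph. It is $\mathcal{NP}$-hard, and lower bounds for it usually come from linear relaxations; see [5] for background. Polzin and Vahdati Daneshmand [9] arranged the classical relaxations in a hierarchy. Their central result (Theorem 11 of [9], with its corollaries and Example 2) places the flow class strictly above the tree class. The purpose of this paper is to prove that result more simply.

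The proof in [9] takes a smallest set violating a certain inequality and uncrosses it with a tight cut. A second tight cut bounds the in-degrees, and the subtour constraints are then checked in three cases. The uncrossing argument goes back to Goemans and Myung [4], who also showed that the inequalities in question leave the value of the directed cut relaxation unchanged (see the account in [11, Section 2.6]).

These inequalities are closely related to a theorem of Lovász [8]: in a digraph that is minimal for its local connectivities from a root, the in-degree of each other vertex equals its connectivity from the root. Joó [6] proved a fractional version, and the operation we use, lowering the capacities into a vertex to a maximum flow, is that of his Lemma 4.3. He justifies it by the max-flow min-cut theorem, submodularity and a splicing of path decompositions. The short proofs of Lovász's theorem presented by Szeszlér [10] use Menger's theorem and submodularity. A related locality lemma for flow preservers appears in [1].

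Thus neither the theorem nor the lowering operation is new. Our contribution is a direct verification of the operation, using only the augmenting path argument of Ford and Fulkerson [3], and the resulting proof of the comparison. A single lemma (Lemma 3) replaces Lemmas 8–10 of [9], and a single line replaces the three cases. No result from the literature is assumed.

### 1.1. Definitions

We follow the notation of [9]. Let $G=(V,E,c)$ be a connected undirected network with $V=\{v_1,\dots,v_n\}$ and positive edge costs, and let $R\subseteq V$ be the nonempty set of terminals. A terminal $v_i$ is also written $z_i$. The root is the terminal $z_1$, and $R_1:=R\setminus\{z_1\}$. The arc set $A$ contains $[v_i,v_j]$ and $[v_j,v_i]$ for every edge $(v_i,v_j)$, both with the cost of that edge.

For $W\subseteq V$, the arcs of $A$ that enter $W$, leave $W$ and lie inside $W$ form the sets $\delta^-(W)$, $\delta^+(W)$ and $A(W)$. We write $x(B)$ for the sum of $x$ over $B$, and omit the braces around single vertices.

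The degree-constrained formulations use an extra vertex $v_0$. Put $V_0:=V\cup\{v_0\}$, and obtain $A_0$ from $A$ by adding arcs of cost zero from $v_0$ to $z_1$ and to every vertex of $V\setminus R$. The edge set $E_0$ is obtained from $E$ in the same way. The sets $A_0(W)$ and $E_0(W)$ consist of the arcs and edges inside $W\subseteq V_0$.

In all programs below the variables range over $[0,1]$, and $v(LP)$ denotes the optimal value of $LP$. A feasible solution $x$ is *minimal* if there is no other feasible $x'$ with $x'\le x$. Since the costs are positive, every optimal solution of the cut relaxation below is minimal.

## 2. Cut and flow formulations

The two relaxations of the flow class that we consider are due to Wong [12].

### 2.1. Cut formulation

$$\boxed{LP_C}\qquad \sum_{[v_i,v_j]\in A}c_{ij}x_{ij}\to\min,$$

$$x(\delta^-(W))\ge 1\qquad (W\subseteq V\setminus\{z_1\},\ W\cap R_1\ne\emptyset).\tag{1.1}$$

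To avoid exceptions for the root, we feed it through the arc $[v_0,z_1]$. Let $A_1:=A\cup\{[v_0,z_1]\}$. For a vector $g$ on $A_1$ and $W\subseteq V$, let $\rho_g(W)$ be the sum of $g$ over the arcs of $A_1$ that enter $W$. **A vector $x$ on $A$ is always extended by $x_{01}:=1$.** Then $\rho_x(V)=1$, and (1.1) is equivalent to

$$\rho_x(W)\ge1\qquad(W\subseteq V,\ W\cap R\ne\emptyset).\tag{1.2}$$

### 2.2. Flow formulation

The multicommodity flow relaxation $LP_F$ has the same objective function and the constraints

$$y^t(\delta^-(v_i))-y^t(\delta^+(v_i))=\begin{cases}1&(z_t\in R_1;\ v_i=z_t),\\0&(z_t\in R_1;\ v_i\in V\setminus\{z_1,z_t\}),\end{cases}\tag{2.1}$$

$$0\le y^t_{ij}\le x_{ij}\qquad(z_t\in R_1;\ [v_i,v_j]\in A).\tag{2.2}$$

It is equivalent to $LP_C$ [12], but we need only the immediate half of this fact.

**Lemma 1.** $v(LP_C)\le v(LP_F)$.

**Proof.** Let $(x,y)$ be feasible for $LP_F$, and let $W\subseteq V\setminus\{z_1\}$ contain $z_t\in R_1$. Summing (2.1) over $W$ gives $x(\delta^-(W))\ge y^t(\delta^-(W))-y^t(\delta^+(W))=1$. □

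## 3. Tree formulations

We state the three relaxations of the tree class in the form given in [9]. Each minimizes the total cost of its arc or edge variables.

### 3.1. Rooted tree formulation

The relaxation $LP_{\vec T}$ (see [7]) has the constraints

$$x(\delta^-(v_i))=1\qquad(v_i\in R_1),\tag{3.1}$$

$$x(\delta^-(v_i))-x_{ji}\ge x_{ij}\qquad(v_i\in V\setminus R;\ [v_i,v_j]\in A),\tag{3.2}$$

$$x(A(W))\le|W|-1\qquad(\emptyset\ne W\subseteq V).\tag{3.3}$$

### 3.2. Degree-constrained tree formulations

The directed relaxation $LP_{\vec T_0}$ has variables on $A_0$ and the constraints

$$\sum_{[v_j,v_i]\in A_0}x_{ji}=1\qquad(v_i\in V),\tag{4.1}$$

$$x(A_0(W))\le|W|-1\qquad(\emptyset\ne W\subseteq V_0),\tag{4.2}$$

$$x_{0i}+x_{ij}+x_{ji}\le1\qquad(v_i\in V\setminus R;\ [v_i,v_j]\in A).\tag{4.3}$$

The undirected relaxation $LP_{T_0}$, which comes from Beasley's formulation [2], has variables on $E_0$ and the constraints

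$$X(E_0)=n,\tag{5.1}$$

$$X(E_0(W))\le|W|-1\qquad(\emptyset\ne W\subset V_0),\tag{5.2}$$

$$X_{0i}+X_{ij}\le1\qquad(v_i\in V\setminus R;\ (v_i,v_j)\in E).\tag{5.3}$$

### 3.3. A common sufficient condition

The following substitutions also occur in Lemmas 6 and 7 of [9]. They let us treat the three programs together.

**Lemma 2.** *Let $x\ge0$ be a vector on $A$, and put $s_i:=\rho_x(v_i)$. Suppose that*

(a) *$s_i\le1$ for all $v_i\in V$, with equality for $v_i\in R$;*

(b) *$x(A(W))\le|W|-1$ for all nonempty $W\subseteq V$;*

(c) *$x_{ij}+x_{ji}\le s_i$ for all $[v_i,v_j]\in A$ with $v_i\in V\setminus R$.*

*Then $x$ is feasible for $LP_{\vec T}$, extends to a feasible solution of $LP_{\vec T_0}$, and yields a feasible solution of $LP_{T_0}$, all of the same cost.*

**Proof.** Conditions (a), (c) and (b) give (3.1), (3.2) and (3.3), respectively.

Put $x_{0i}:=1-s_i$ for $v_i\in V\setminus R$. Then (a) gives (4.1), and (c) gives (4.3). If $v_0\notin W$, then (4.2) is (b). If $v_0\in W$, it follows from (4.1), as every arc inside $W$ has its head in $W\setminus\{v_0\}$.

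Finally, put $X_{ij}:=x_{ij}+x_{ji}$ on $E$ and $X_{0i}:=x_{0i}$. The sum of the equations (4.1) is (5.1), while (4.2) and (4.3) give (5.2) and (5.3). By (a) and (b), all variables lie in $[0,1]$. □

## 4. Relationship between the two classes

The idea is as follows. After a maximum flow has been sent to a vertex, no path of unsaturated arcs leads to that vertex. The capacity left over on its incoming arcs is therefore out of reach, and a minimal solution should have none.

We write flows in the usual antisymmetric way. A *flow to* $v_k\in V$ is a real vector $f$ on $A_1$ with $f_{ij}=-f_{ji}$ on $A$ and $\rho_f(v_i)=0$ for all $v_i\in V\setminus\{v_k\}$. Its *value* is $\lambda:=\rho_f(v_k)$. When we sum over the vertices of a set, the arcs inside it cancel, so

$$\rho_f(W)=\lambda\qquad(v_k\in W\subseteq V).\tag{6}$$

**Lemma 3.** *If $x$ is a minimal solution of $LP_C$, then $\rho_x(v_k)\le\rho_x(W)$ whenever $v_k\in W\subseteq V$.*

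**Proof.** The flows $f\le x$ to $v_k$ that are nonnegative on the arcs entering $v_k$ form a compact set containing $0$. Choose one of maximum value $\lambda$, and call an arc of $A_1$ *unsaturated* if $f<x$ on it. Let $K$ consist of $v_k$ and all vertices from which $v_k$ can be reached along unsaturated arcs. Then $v_0\notin K$, since otherwise we could augment $f$ along a simple path ending at $v_k$.

Let $x'$ equal $f$ on the arcs entering $v_k$, and $x$ on all other arcs. Thus $0\le x'\le x$ and $f\le x'$. We claim that $x'$ satisfies (1.2).

Let $U\subseteq V$ meet $R$. We may assume $v_k\in U$, since otherwise $\rho_{x'}(U)=\rho_x(U)$. No unsaturated arc enters $K$. So *every unsaturated arc entering $U\cup K$ enters $U$ at a vertex other than $v_k$*, and on such an arc $x'=x$. As $x'-f\ge0$, this and (6) give

$$\rho_{x'}(U)-\lambda\;=\;\rho_{x'-f}(U)\;\ge\;\rho_{x-f}(U\cup K)\;=\;\rho_x(U\cup K)-\lambda\;\ge\;1-\lambda .$$

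This proves the claim. The case $U=V$ shows that $x'_{01}=1$, so $x'$ is feasible for $LP_C$, and $x'=x$ by minimality. Hence $\rho_x(v_k)=\lambda=\rho_f(W)\le\rho_x(W)$. □

**Theorem 4.** *Every minimal solution of $LP_C$, and in particular every optimal one, satisfies (a)–(c) and is therefore feasible for $LP_{\vec T}$. For every instance,*

$$\max\{v(LP_{\vec T}),\,v(LP_{\vec T_0}),\,v(LP_{T_0})\}\;\le\;v(LP_C)\;\le\;v(LP_F).$$

**Proof.** Let $x$ be minimal. Lemma 3 with $W=V$ gives $s_i\le1$, and (1.2) gives equality at the terminals. This is (a). For any $v_k\in W\subseteq V$, Lemma 3 also gives

$$x(A(W))\;=\;\sum_{v_i\in W}s_i-\rho_x(W)\;\le\sum_{v_i\in W\setminus\{v_k\}}s_i.\tag{7}$$

The right side is at most $|W|-1$, which is (b). For $W=\{v_i,v_j\}$ and $k=j$, inequality (7) is (c). Now apply Lemmas 2 and 1. □

**Corollary 4.1.** *The value $v(LP_C)$ does not change if the constraints of $LP_{\vec T}$ are added, or those of $LP_{\vec T_0}$ together with its extra variables.*

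**Proof.** By Theorem 4 and Lemma 2, an optimal solution of $LP_C$, extended at no cost, already satisfies them. □

**Corollary 4.2.** *For every feasible solution $x$ of $LP_C$ there is an $x'\le x$ that is feasible for both $LP_C$ and $LP_{\vec T}$.*

**Proof.** Among the feasible solutions $x'\le x$ of $LP_C$, one with the least coordinate sum is minimal. □

It remains to show that the ratio of the optimal values is unbounded. Five vertices suffice.

**Example 1.** Take the complete graph on $\{z_2,v_3,v_4,v_5\}$ with unit costs, and join $z_1$ to $z_2$ by an edge of cost $\gamma\ge1$. Let $R=\{z_1,z_2\}$. The cut $W=V\setminus\{z_1\}$ forces $v(LP_C)\ge\gamma$. Now set

$$x_{34}=x_{45}=x_{53}=x_{32}=x_{42}=x_{52}=\tfrac13,$$

and $x=0$ on the rest of $A$. Then $s_1=s_2=1$ and $s_3=s_4=s_5=\frac13$. Every edge of the complete graph carries $\frac13$, so (a) and (c) hold. Any $m$ of its vertices, $1\le m\le4$, span a total of $m(m-1)/6\le m-1$, so (b) holds.

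By Lemma 2, all three tree relaxations have value at most $2$. Their values are positive, since each requires a total of at least one on the edges at $z_2$. The ratio of $v(LP_C)$ or $v(LP_F)$ to any of them is therefore at least $\gamma/2$. In particular, $LP_C$ and $LP_F$ are strictly stronger than each of the three.

## 5. Conclusion

### 5.1. What the proof uses

The comparison follows from one fact: in a minimal solution of $LP_C$, the incoming arcs of each vertex are filled by a single flow from $v_0$. The in-degree bound and the subtour constraints then say only that the value of this flow is at most the capacity of a cut. The step from $U$ to $U\cup K$ in Lemma 3 takes the place of uncrossing. It requires no cut identity, because the slack $x-f$ vanishes on all arcs entering $K$.

### 5.2. Remarks

Lemma 3 makes no use of the costs. Corollary 4.2 is the polyhedral form of the theorem noted in [9, Section 7.2]. It gives $v(LP_{\vec T})\le v(LP_C)$ for arbitrary nonnegative arc costs, symmetric or not.

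Inequality (7) is the generalized subtour elimination inequality of the vertex-weighted formulation in [4], with the in-degrees $s_i$ as vertex variables. The other parts of the hierarchy in [9], such as the equivalence of the three tree relaxations with one another, are neither used nor reproved here.

## References

[1] S. Bansal, K. Choudhary, H. Dhanoa, H. Wardhan, Fault-tolerant bounded flow preservers, arXiv:2404.16217, 2024.

[2] J.E. Beasley, An SST-based algorithm for the Steiner problem in graphs, Networks 19 (1989) 1–16.

[3] L.R. Ford Jr., D.R. Fulkerson, Flows in Networks, Princeton University Press, Princeton, 1962.

[4] M.X. Goemans, Y. Myung, A catalog of Steiner tree formulations, Networks 23 (1993) 19–28.

[5] F.K. Hwang, D.S. Richards, P. Winter, The Steiner Tree Problem, Annals of Discrete Mathematics, Vol. 53, North-Holland, Amsterdam, 1992.

[6] A. Joó, Greedoids from flames, J. Graph Theory 98 (2021) 49–56. Numbering as in arXiv:2008.09107.

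[7] B.N. Khoury, P.M. Pardalos, D.W. Hearn, Equivalent formulations for the Steiner problem in graphs, in: D.Z. Du, P.M. Pardalos (Eds.), Network Optimization Problems, World Scientific, Singapore, 1993, pp. 111–123.

[8] L. Lovász, Connectivity in digraphs, J. Combin. Theory Ser. B 15 (1973) 174–177.

[9] T. Polzin, S. Vahdati Daneshmand, A comparison of Steiner tree relaxations, Discrete Appl. Math. 112 (2001) 241–261.

[10] D. Szeszlér, On some algorithmic and structural results on flames, arXiv:2502.10052, 2025.

[11] R. Vicari, Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation, arXiv:2002.07912, 2020.

[12] R.T. Wong, A dual ascent approach for Steiner tree problems on a directed graph, Math. Program. 28 (1984) 271–287.
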